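# The Asymptotic Gap of Approximate Linear Programs for Stationary, Nondegenerate Network Dynamic Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate linear programs (ALPs) bound the optimal revenue in network revenue management from above. How far these bounds are from the optimum has mainly been assessed numerically. We determine this gap, up to an additive constant, for dynamic pricing on a fixed network whose capacities grow in proportion to the horizon $T$. We assume stationary demand with strongly concave revenue, allowing cross-price effects, and a smooth, nondegenerate deterministic solution with positive bid prices. The approximation is an affine function plus arbitrary functions of a fixed list of integer linear aggregates of the inventories. We show that the ALP value equals the deterministic bound minus $\kappa\log T+O(1)$, where $\kappa$ is the value of an explicit semidefinite program with one row per resource. The gap is bounded exactly when the approximation can represent one particular quadratic form. Separable piecewise linear and itinerary-based approximations fail this test on hub-and-spoke networks. With $m$ resources, $m(m+1)/2$ scalar aggregates are necessary and sufficient to pass it on all instances satisfying our assumptions. Polynomials of fixed degree improve the deterministic bound by only a constant. For linear demand with an interior deterministic solution, we also give an explicitly computable upper bound with bounded gap.

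*Key words:* network revenue management, dynamic pricing, approximate linear programs, basis functions, semidefinite programs

## 1. Introduction

In network revenue management (NRM), a firm sells products that draw on shared, perishable resources. When the firm sets prices, the problem is the dynamic program of Gallego and van Ryzin (1997), whose state space is exponential in the number of resources. A standard remedy is to restrict the value function to the span of some basis functions and solve the resulting approximate linear program (ALP). The idea is due to Schweitzer and Seidmann (1985), and Adelman (2007) brought it to capacity control.

Many approximations have been proposed since. They include dynamic programming decomposition (Zhang and Adelman 2009, Zhang and Lu 2013), separable piecewise linear functions (Farias and Van Roy 2007), product-based functions (Zhang et al. 2022), functions of subnetworks (Laumer and Barz 2023), and functions of weighted sums of inventories (Adelman et al. 2025). Ke et al. (2019) develop the ALP framework for pricing and reduce the affine ALP under linear independent demand to a compact second order cone program. They name stronger approximations and interactions between product demands as open directions.

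This paper asks how much a stronger approximation gains, and which approximations reach the optimal revenue up to a constant. We fix the network and a stationary demand model, and let capacities grow in proportion to the horizon $T$. We assume that the deterministic solution is smooth and nondegenerate, with positive bid prices (Assumption 1). The approximation is an affine function of the inventory vector $x$ plus arbitrary functions of $W_1x,\dots,W_Kx$, for given integer matrices $W_k$. We prove that

$$\text{ALP value}=\text{deterministic bound}-\kappa\log T+O(1),$$

$$\kappa=\max\Big\{\tfrac12\operatorname{tr}(\Sigma P):\ 0\preceq P\preceq H^{-1},\ \ P=\sum_kW_k^\top M_kW_k\ \text{ for symmetric } M_k\Big\}.$$

Here $\Sigma$ is the covariance of one period's resource consumption, and $H$ is the sensitivity of mean consumption to bid prices. The exact dynamic program is the case $W_1=I$. One small semidefinite program (SDP) therefore locates every such ALP relative to the optimum.

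Under these assumptions, the gap is bounded if $H^{-1}$ has the form required of $P$, and it is of order $\log T$ otherwise. The relevant interactions are thus those of $H^{-1}$, which generally links resources that share no product. On a hub-and-spoke network, even arbitrary functions of the resources in each itinerary leave a logarithmic gap. Functions of single inventories and of sums of two inventories always remove it. Although the formula involves only quadratic forms, quadratic basis functions gain only a constant over the deterministic bound. For linear demand with cross-price effects and an interior deterministic solution, we also obtain a bound with bounded gap from a scalar recursion.

Existing theory for these ALPs mostly compares relaxations with each other. For capacity control with independent demand, Kunnumkal and Talluri (2016b) and Vossen and Zhang (2015) show that the piecewise linear ALP equals the Lagrangian relaxation of Topaloglu (2009). Kunnumkal and Talluri (2016a) limit how much ALPs can improve on the deterministic bound, and Ke et al. (2019, Proposition 4) do so for the affine ALP in pricing. The general error bound of de Farias and Van Roy (2003) is stated in terms of the best approximation of the unknown value function. To our knowledge, the leading term of the gap has not been determined before for these nonlinear approximations.

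A second literature studies the deterministic bound itself. Atar and Reiman (2012) analyze the diffusion limit of network pricing. Jasin (2014) shows that the deterministic bound is within $O(\log T)$ of the optimum under regularity conditions. Wang and Wang (2022) show that this order cannot be improved and, in their setting, that re-solving has bounded loss against the optimal policy. Bray (2025) relates logarithmic regret in online linear programs to fluctuations of shadow prices. Our case $W_1=I$ refines this picture, but the main contribution concerns restricted approximations.

The proof uses several known ideas. Quadratic solutions of Bellman inequalities lead to SDPs in linear control (Wang and Boyd 2009). Functions of linear aggregates can be studied through the operators that annihilate them (Diaconis and Shahshahani 1984). One lemma uses the re-solving martingale found in Jasin (2014) and Wang and Wang (2022). Two further steps are needed. We extend a local quadratic to a globally feasible solution without leaving the approximation class. We also show that no member of the class, however irregular, does better by more than a constant.

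Section 2 gives the model and Section 3 the main theorem. Sections 4 and 5 prove its two inequalities. Section 6 compares approximations, Section 7 treats linear demand, and Section 8 concludes. Three lemmas are proved in the Appendix.

## 2. Problem Formulation

A firm has $m$ resources with capacity vector $c$ and sells $n$ products over $T$ periods. Product $j$ consumes the nonzero column $A^j$ of $A\in\{0,1\}^{m\times n}$. At most one sale occurs in a period. We use the model of Ke et al. (2019) with stationary demand and two changes of notation. The index $t$ counts the periods that remain. The decision is the vector $\lambda$ of purchase probabilities, rather than the prices that induce it.

The attainable vectors form a compact convex set $\mathcal D\subseteq\{\lambda\ge0:\sum_j\lambda_j\le1\}$ that contains $0$. The expected revenue $R(\lambda)$ per period is continuous and strongly concave, with $R(0)=0$. The consumption $\xi$ in a period equals $A^j$ with probability $\lambda_j$ and is $0$ otherwise.

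The state spaces are $\mathcal X_T=\{c\}$ and $\mathcal X_t=\{x\in\mathbb Z^m:0\le x\le c\}$ for $t<T$. Let $\mathcal D(x)$ contain the $\lambda\in\mathcal D$ with $\lambda_j=0$ whenever $x\not\ge A^j$. The optimality equations are $v_0=0$ and

$$v_t(x)=\max_{\lambda\in\mathcal D(x)}\big\{R(\lambda)+\mathbb E_\lambda\, v_{t-1}(x-\xi)\big\}.$$

We fix a rational vector $b>0$, set $c=Tb$, and let $T$ grow through the integers for which $c$ is integral. The deterministic bound is

$$z^d=\max\{TR(\lambda):\lambda\in\mathcal D,\ A\lambda\le b\}.$$

For bid prices $\pi\in\mathbb R^m$, let

$$h(\pi)=\max_{\lambda\in\mathcal D}\{R(\lambda)-\pi^\top A\lambda\},$$

and let $\lambda(\pi)$ be the unique maximizer. Then $\nabla h(\pi)=-A\lambda(\pi)$.

**Assumption 1.** *There is a vector $\omega>0$ such that, with $\lambda^*=\lambda(\omega)$:*

*(i) $A\lambda^*=b$, and $\lambda(\cdot)$ is twice continuously differentiable near $\omega$;*

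*(ii) $H=\nabla^2h(\omega)$ is positive definite;*

*(iii) $\sum_j\lambda_j^*<1$, the columns $A^j$ with $\lambda^*_j>0$ generate the group $\mathbb Z^m$, and each of these products can be offered alone with positive purchase probability.*

Assumption 1 is in force throughout. It implies $z^d=\omega^\top c+Th(\omega)$.

The smoothness in (i) holds if $\lambda^*$ is interior to $\mathcal D$ and $R$ is $C^3$ nearby, as for linear, log-linear and multinomial logit demand. For linear independent demand $\lambda_j=\alpha_j-\beta_jr_j$, it suffices that $\alpha_j\ne\beta_j\omega^\top A^j$ for all $j$. In that case

$$H=\tfrac12\sum_{j:\lambda^*_j>0}\beta_jA^j(A^j)^\top. \tag{1}$$

If $A$ is totally unimodular, as in single-hub and hotel networks, the group condition in (iii) follows from (ii).

The covariance of $\xi$ under $\lambda^*$ is

$$\Sigma=\sum_j\lambda_j^*A^j(A^j)^\top-bb^\top .$$

It is positive definite by (iii). Define the loss of an action as $\ell(\lambda)=h(\omega)-R(\lambda)+\omega^\top A\lambda\ge0$. By the inverse function theorem, for small $u\in\mathbb R^m$ the equation $A\lambda(\pi)=b+u$ has a solution $\pi=\omega-H^{-1}u+O(|u|^2)$. Write $\lambda[u]$ for the corresponding action. It is $C^2$ in $u$, and a Taylor expansion of $h$ gives

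$$A\lambda[u]=b+u,\qquad \ell(\lambda[u])=\tfrac12u^\top H^{-1}u+O(|u|^3). \tag{2}$$

We write $|\cdot|$ for Euclidean and operator norms, and $\|u\|_M^2=u^\top Mu$. The constant $C$ may change from line to line. Constants, including those in $O(\cdot)$, may depend on the instance and the approximation class. They never depend on $T$, the period, the state or the ALP solution.

## 3. The Main Result

Fix a finite family $\mathcal W=\{W_1,\dots,W_K\}$ of integer matrices with $m$ columns. We call $W_kx$ an *aggregate*, and a *scalar* aggregate if $W_k$ has one row. Consider the approximation

$$\hat v_t(x)=\theta_t+V_t^\top x+\sum_{k=1}^Kg_{t,k}(W_kx), \tag{3}$$

where the functions $g_{t,k}$ are arbitrary and $\hat v_0=0$. Integrality matters, because a single aggregate with irrational weights can encode the whole state. The ALP is

$$(\mathbf P)^{\mathcal W}\qquad z^{\mathcal W}=\min_{\theta,V,g}\ \hat v_T(c)$$

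$$\text{s.t.}\quad \hat v_t(x)\ge R(\lambda)+\mathbb E_\lambda\,\hat v_{t-1}(x-\xi),\qquad 1\le t\le T,\ x\in\mathcal X_t,\ \lambda\in\mathcal D(x).$$

Every feasible solution dominates the value function, so $z^{\mathcal W}\ge v_T(c)$.

The quadratic forms in the aggregates make up the space

$$\mathcal M=\Big\{\sum_kW_k^\top M_kW_k:\ M_k\text{ symmetric}\Big\}.$$

Define

$$(\mathbf{SDP})^{\mathcal W}\qquad \kappa=\kappa(\mathcal W)=\max\big\{\tfrac12\operatorname{tr}(\Sigma P):\ P\in\mathcal M,\ 0\preceq P\preceq H^{-1}\big\}.$$

**Theorem 1.** *Under Assumption 1, for every fixed family $\mathcal W$,*

$$z^{\mathcal W}=z^d-\kappa(\mathcal W)\log T+O(1).$$

The theorem follows from Propositions 1 and 2 below.

**Corollary 1.** *Under Assumption 1, let $\kappa^*=\frac12\operatorname{tr}(\Sigma H^{-1})$. Then $v_T(c)=z^d-\kappa^*\log T+O(1)$, and*

$$z^{\mathcal W}-v_T(c)=(\kappa^*-\kappa(\mathcal W))\log T+O(1).$$

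*This gap is bounded if and only if $H^{-1}\in\mathcal M$.*

*Proof.* For $\mathcal W=\{I\}$, the ALP is exact and $\kappa=\kappa^*$. This gives both expansions. Since $\Sigma\succ0$, a matrix $P\preceq H^{-1}$ satisfies $\operatorname{tr}(\Sigma(H^{-1}-P))=0$ only if $P=H^{-1}$. ∎

## 4. A Feasible Primal Solution

In this section, we turn an optimal matrix $P=\sum_kW_k^\top M_kW_k$ of the SDP into a feasible solution of the ALP.

The natural candidate subtracts $\|x-tb\|_P^2/(2t)$ from the affine function $\omega^\top x+th(\omega)$. This can violate the constraints far from the deterministic path $x=tb$, so the quadratic must be flattened. Each term $M_k$ has to be flattened separately, and these terms may be indefinite. The next lemma does so by changing the curvature slowly on a logarithmic scale. Its proof is in Appendix A.

Let $N=\sum_kW_k^\top W_k$ and $\langle u\rangle=\min\{\|u\|_N,1\}$.

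**Lemma 1.** *There are $\varepsilon\in(0,1)$ and $C^2$ functions $\phi_k$ such that $\phi(u)=\sum_k\phi_k(W_ku)$ and $\pi(u)=\omega-\nabla\phi(u)$ have the following properties.*

*(i) $\phi_k(0)=0$, $\nabla\phi_k(0)=0$ and $|\nabla^2\phi_k(y)-M_k|\le C\min\{|y|,1\}^\varepsilon$. Moreover, $\nabla^2\phi_k(y)\succeq0$ for $|y|\ge1$.*

*(ii) For all $u$, $\pi(u)>0$ and $|\lambda(\pi(u))-\lambda^*|\le C\langle u\rangle$.*

*(iii) For all $u$,*

$$\Gamma(u):=u^\top\nabla\phi(u)-\phi(u)-\big[h(\pi(u))-h(\omega)-b^\top\nabla\phi(u)\big]\ \ge\ \langle u\rangle^{2+\varepsilon}/C .$$

**Proposition 1.** *Under Assumption 1, $z^{\mathcal W}\le z^d-\kappa\log T+C$.*

*Proof.* For $t\ge1$, let

$$F_t(x)=\omega^\top x+th(\omega)-t\,\phi(x/t-b).$$

This function has the form (3). Fix $t\ge2$, a state $x$ and an action $\lambda$. Put $u=x/t-b$. The corresponding quantity in the next period is $u'=u+(u+b-\xi)/(t-1)$. We claim that

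$$(t-1)\big[\phi(u')-\phi(u)\big]\ge\nabla\phi(u)^\top(u+b-\xi)+\frac{\|\xi-b\|_P^2}{2t}-C\,\frac{\langle u\rangle^\varepsilon+t^{-\varepsilon}}t. \tag{4}$$

If $\|u\|_N\le1$, each $W_k(u'-u)$ is $O(1/t)$, and (4) follows from Taylor's theorem and Lemma 1(i).

If $\|u\|_N>1$, then $\langle u\rangle=1$. It suffices to show that the first-order Taylor remainder of each $(t-1)\phi_k$ is at least $-C/t$. When $|W_ku|\ge\max\{1,|W_k(b-\xi)|\}$, the segment from $W_ku$ to $W_ku'$ stays in $\{|y|\ge1\}$, so the remainder is nonnegative. Otherwise the step is $O(1/t)$ and the Hessian is bounded. This proves (4).

Let $q(\lambda)=\frac12\mathbb E_\lambda\|\xi-b\|_P^2$. This function is affine in $\lambda$, and $q(\lambda^*)=\kappa$. With $\pi=\pi(u)$, inequality (4) gives

$$R(\lambda)+\mathbb E_\lambda F_{t-1}(x-\xi)-F_t(x)\le\big[R(\lambda)-\pi^\top A\lambda-h(\pi)\big]-\frac{q(\lambda)}t-\Gamma(u)+C\,\frac{\langle u\rangle^\varepsilon+t^{-\varepsilon}}t .$$

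By strong concavity, the bracket is at most $-|\lambda-\lambda(\pi)|^2/C$. By Lemma 1(ii),

$$q(\lambda)\ge\kappa-C|\lambda-\lambda(\pi)|-C\langle u\rangle.$$

Maximizing over $|\lambda-\lambda(\pi)|$ and using Lemma 1(iii), we bound the right side by

$$-\frac\kappa t+C\,\frac{\langle u\rangle^\varepsilon+t^{-\varepsilon}}t-\frac{\langle u\rangle^{2+\varepsilon}}C\ \le\ -\frac\kappa t+C_1t^{-1-\varepsilon/2}.$$

The last inequality holds because the terms in $\langle u\rangle$ have a positive sum only when $\langle u\rangle=O(t^{-1/2})$.

Set $\hat v_t=F_t+\vartheta_t$, where $\vartheta_t=\vartheta_{t-1}-\kappa/t+C_1t^{-1-\varepsilon/2}$ for $t\ge2$. All constraints with $t\ge2$ then hold. By Lemma 1(ii), $F_1$ is increasing, so a large constant $\vartheta_1$ satisfies the constraints with $t=1$. Finally, $F_T(c)=z^d$ and $\vartheta_T=-\kappa\log T+O(1)$. ∎

The solution above uses one nonlinear basis function per period. An ALP with only this additional function therefore attains the coefficient $\kappa$ as well.

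## 5. An Approximate Dual Solution

We now prove the reverse inequality by summing ALP constraints with Gaussian weights. Section 5.1 finds a change of the demand covariance that the approximation cannot detect. Section 5.2 controls the size of an arbitrary feasible solution. Section 5.3 constructs the weights and completes the proof.

### 5.1 An Undetectable Change of Covariance

**Lemma 2.** *There are matrices $X,Y\succeq0$ with $\frac12\operatorname{tr}(H^{-1}X)=\kappa$ and a finitely supported $\nu:\mathbb Z^m\to\mathbb R$ such that*

$$\sum_y\nu(y)=0,\qquad\sum_y\nu(y)\,y=0,\qquad\sum_y\nu(y)\,yy^\top=X-Y-\Sigma,$$

*and $\sum_y\nu(y)f(x-y)=0$ for every $x$ and every function $f$ of the form (3).*

*Proof.* If $N=0$, take $X=Y=0$. Otherwise, let the columns of $J$ be a basis of the range of $N$ with $J^\top HJ=I$. Each $P\in\mathcal M$ can be written as $J\tilde PJ^\top$, and the constraints of the SDP become $0\preceq\tilde P\preceq I$. A small multiple of $N$ is strictly feasible for this reduced program.

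By strong duality, there are $\tilde X,\tilde Y\succeq0$ such that $\frac12\operatorname{tr}\tilde X=\kappa$ and $\tilde X-\tilde Y-J^\top\Sigma J$ is orthogonal to $\tilde P$ for every $P\in\mathcal M$. Put $X=HJ\tilde XJ^\top H$ and $Y=HJ\tilde YJ^\top H$. Then $\frac12\operatorname{tr}(H^{-1}X)=\kappa$, and $Z=X-Y-\Sigma$ is orthogonal to $\mathcal M$. Equivalently,

$$W_kZW_k^\top=0\quad\text{for all }k. \tag{5}$$

To construct $\nu$, let $\mathcal A=\mathbb R[\zeta_1^{\pm1},\dots,\zeta_m^{\pm1}]$. Let $I_k$ be the ideal generated by $\zeta^y-1$ for $y\in\mathbb Z^m\cap\ker W_k$. The substitution $\zeta_i=\exp(s_i)$ identifies the completion $\hat{\mathcal A}$ at $\zeta=(1,\dots,1)$ with $\mathbb R[[s_1,\dots,s_m]]$.

The series $\exp(y^\top s)-1$ is a unit times $y^\top s$, and $\ker W_k$ is spanned by integer vectors. Hence $I_k\hat{\mathcal A}$ contains every polynomial in $s$ that vanishes on the row space of $W_k$. By (5), it contains $\frac12s^\top Zs$.

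The completion of a Noetherian ring is flat over it, and flat extension preserves finite intersections of ideals (Matsumura 1986, Theorems 8.8 and 7.4). Therefore $\frac12s^\top Zs$ is a finite sum of elements of $\bigcap_kI_k$ multiplied by power series. Replace each power series by an element of $\mathcal A$ that agrees with it through degree two. We obtain $\sum_y\nu(y)\zeta^y\in\bigcap_kI_k$ with

$$\sum_y\nu(y)\exp(y^\top s)=\tfrac12s^\top Zs+O(|s|^3).$$

This gives the three moment identities, so $\nu$ annihilates affine functions. Membership in $I_k$ makes $\nu$ a linear combination of differences of point masses whose locations have the same image under $W_k$. Thus $\nu$ also annihilates every function of $W_kx$. ∎

### 5.2 A Comparison Inequality

Given a feasible solution of the ALP, put $U_t(x)=\hat v_t(x)-\omega^\top x-th(\omega)$. The action $\lambda=0$ shows that $\hat v_t\ge\hat v_{t-1}\ge0$. Hence

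$$U_t(x)\ge-\ell(\lambda)+\mathbb E_\lambda U_{t-1}(x-\xi),\qquad U_t(x)\ge-\omega^\top x-th(\omega). \tag{6}$$

The functions $g_{t,k}$ have no assumed regularity. The next lemma, proved in Appendix B, supplies the control we need by steering the inventory to a prescribed state.

**Lemma 3.** *There are constants $\rho\in(0,\min_ib_i/4)$ and $s_*$ with the following property. Suppose that $s\ge\max\{t,s_*\}$, $t+s\le T$, $x\in\mathcal X_t$, $x'\in\mathcal X_{t+s}$, $x\le2sb$ and $|x'-x-sb|\le\rho s$. Then, for some $p\in[1/2,1]$,*

$$U_{t+s}(x')\ge p\,U_t(x)-C\big(\log s+|x'-x-sb|^2/s\big).$$

### 5.3 Gaussian Weights

Let $T_1=\lfloor T/2\rfloor$, and let $t_*$ be a sufficiently large constant. For real $t\in[t_*,T_1]$, define $\eta_t=(t/T_1)^2$ and

$$S_t=(1-\eta_t)\big[t(X+Y)+t^{5/6}I\big]+\eta_t(T-T_1)\Sigma,\qquad B_t=\tfrac12(S_t'+X-Y), \tag{7}$$

where the prime denotes the derivative in $t$. Let $\gamma_t$ be the centered Gaussian density with covariance $S_t$. For integer $t$ and $e=x-tb$, define weights and controls by

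$$\mu_t(x)=\gamma_t(e)\,\mathbf 1\{|e|\le t^{2/3}\},\qquad u_t(x)=B_tS_t^{-1}e .$$

On the support of $\mu_t$, we have $u_t=O(t^{-1/6})$, so $\lambda[u_t]$ is defined. All lattice points with $|e|\le2t^{2/3}$ lie in $\mathcal X_t$ and have positive coordinates.

Applying one transition, modified by $\nu$, gives the signed weights

$$\tilde\mu_{t-1}(x)=\sum_y\mu_t(x+y)\Big[\Pr\nolimits_{\lambda[u_t(x+y)]}(\xi=y)+\nu(y)\Big].$$

The following estimates are proved in Appendix C.

**Lemma 4.** *For integers $t\in[t_*,T_1]$:*

*(i) $\sum_x\mu_t(x)\ge1/2$ and $\sum_x\mu_t(x)(1+|x-tb|^2/t)\le C$;*

*(ii) $\sum_x\mu_t(x)\,\ell(\lambda[u_t(x)])\le\kappa/t+C(t^{-7/6}+1/T)$;*

*(iii) if $t>t_*$, then $\sum_x|\tilde\mu_{t-1}(x)-\mu_{t-1}(x)|\,(1+|x-(t-1)b|^2/t)\le Ct^{-5/4}$.*

**Proposition 2.** *Under Assumption 1, $z^{\mathcal W}\ge z^d-\kappa\log T-C$.*

*Proof.* Take $T$ large and any feasible solution. We must show that $U_T(c)\ge-\kappa\log T-C$, so we may assume $U_T(c)\le0$.

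Put $\bar U_t=\sum_x\mu_t(x)U_t(x)$. Let $t_0$ be the largest $t\in[t_*,T_1]$ with $\bar U_t\ge0$, and let $t_0=t_*$ if there is none. In either case, (6) gives $\bar U_{t_0}\ge-C$.

*Step 1: a pointwise bound.* We claim that

$$|U_t(x)|\le C\big(\log t+|x-tb|^2/t\big)\quad\text{if }t_0\le t\le T_1\text{ and }|x-tb|\le2t^{2/3}. \tag{8}$$

For the lower bound, apply Lemma 3 from state $x$ in period $t$ to state $0$ in period $0$, where $U_0(0)=0$.

For the upper bound, suppose $U_t(x)\ge0$. If $2t\le T_1$, apply Lemma 3 with $s=t$ and sum over $x'$ with weights $\mu_{2t}(x')$. The claim follows from Lemma 4(i), because $\bar U_{2t}<0$ by the choice of $t_0$. If $2t>T_1$, apply Lemma 3 with $x'=c$ and $s=T-t\in[t,4t]$, and use $U_T(c)\le0$.

*Step 2: the second half of the horizon.* Let $t_0<t\le T_1$. Use the action $\lambda[u_t(x)]$ in (6), and add the identity $\sum_y\nu(y)U_{t-1}(x-y)=0$ from Lemma 2. Summing with weights $\mu_t(x)$ gives

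$$\bar U_t\ge-\sum_x\mu_t(x)\,\ell(\lambda[u_t(x)])+\sum_x\tilde\mu_{t-1}(x)U_{t-1}(x).$$

Both $\tilde\mu_{t-1}$ and $\mu_{t-1}$ are supported where (8) applies. By Lemma 4(iii), the last sum differs from $\bar U_{t-1}$ by $O(t^{-5/4}\log t)$. With Lemma 4(ii), we obtain

$$\bar U_t\ge\bar U_{t-1}-\kappa/t-C(t^{-7/6}+1/T).$$

Hence $\bar U_{T_1}\ge-\kappa\log T-C$.

*Step 3: the first half of the horizon.* Let $\tilde x$ equal $c$ minus the sum of $T-T_1$ independent copies of $\xi$ under $\lambda^*$. Its mean is $T_1b$ and its covariance is $S_{T_1}$. Let $E$ be the event $|\tilde x-T_1b|\le T_1^{2/3}$. By Hoeffding's inequality, $E$ fails with probability $O(\exp(-T^{1/3}/C))$.

Iterate (6) under the policy that uses $\lambda^*$ until a resource runs out and then stops selling. On $E$, this policy reaches $\tilde x$ with zero loss. Off $E$, its loss is $O(T)$ and $U_{T_1}\ge-CT$. Thus

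$$U_T(c)\ge\mathbb E\big[U_{T_1}(\tilde x)\mathbf 1_E\big]-o(1). \tag{9}$$

We use the local limit theorem in the following form. Suppose a bounded random vector has a support that contains $0$ and generates $\mathbb Z^m$. Then the point probabilities of a sum of $s$ independent copies differ from the matching Gaussian density by $O(s^{-(m+1)/2})$, uniformly (Bhattacharya and Ranga Rao 1976, Theorem 22.1). Assumption 1(iii) provides this hypothesis.

By (8), replacing the law of $\tilde x$ with $\mu_{T_1}$ changes the expectation in (9) by $O(T^{-1/2}\log^{m+2}T)$ on the region $|x-T_1b|\le\sqrt T\log T$. Outside this region, both measures have mass $O(\exp(-\log^2T/C))$, and $|U_{T_1}|\le CT^{1/3}$ on the support of $\mu_{T_1}$. Therefore $U_T(c)\ge\bar U_{T_1}-o(1)$. ∎

## 6. Comparison of Approximations

Section 6.1 evaluates existing approximations, and Section 6.2 considers the choice of aggregates. Section 6.3 treats hub-and-spoke networks. Section 6.4 turns to polynomials, which Theorem 1 does not cover.

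### 6.1 Existing Approximations

Theorem 1 gives the following coefficients. In each case the bound is $z^d-\kappa\log T+O(1)$.

| Approximation | Coefficient $\kappa$ |
|---|---|
| Affine | $0$ |
| Decomposition with static bid prices | $\max_i\Sigma_{ii}/(2H_{ii})$ |
| Separable piecewise linear, all integer breakpoints | $\max\{\frac12\sum_i\Sigma_{ii}p_i:\ p\ge0,\ \operatorname{diag}(p)\preceq H^{-1}\}$ |
| Arbitrary functions of given subnetworks | SDP with $P_{ik}=0$ unless some subnetwork contains $i$ and $k$ |
| Exact dynamic program | $\frac12\operatorname{tr}(\Sigma H^{-1})$ |

The second row is the SBD bound of Ke et al. (2019). It is nonlinear in one inventory $x_i$, fixes the other slopes at $\omega$, and takes the best $i$. Proposition 2 applies to this restriction, and the solution in Proposition 1 has the required slopes.

The third row is the program known as weighted minimum trace factor analysis (Shapiro 1982). Call its value $\kappa^{\rm sep}$. By Corollary 1, the separable gap is bounded only if $H$ is diagonal. For linear independent demand with at most $L$ resources per product,

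$$\frac1L\sum_i\frac{\Sigma_{ii}}{2H_{ii}}\ \le\ \kappa^{\rm sep}\ \le\ \sum_i\frac{\Sigma_{ii}}{2H_{ii}}. \tag{10}$$

Indeed, feasibility forces $p_i\le1/H_{ii}$. Conversely, (1) gives $H\preceq L\operatorname{diag}(H)$, so $p_i=1/(LH_{ii})$ is feasible.

The fourth row depends only on which pairs of resources appear together. Arbitrary functions of large subnetworks therefore gain only a constant over functions of the pairs they contain.

### 6.2 Choosing the Aggregates

Let $\sigma_1\ge\dots\ge\sigma_m>0$ be the eigenvalues of $H^{-1/2}\Sigma H^{-1/2}$.

**Corollary 2.** *Under Assumption 1, the following statements hold.*

*(i) For $d\le m$, the supremum of $\kappa(\mathcal W)$ over families of $d$ scalar aggregates is $\frac12(\sigma_1+\dots+\sigma_d)$.*

*(ii) A family of scalar aggregates with bounded gap has at least $m$ members. If $H$ is rational, $m$ suffice.*

*(iii) The $m(m+1)/2$ aggregates $x_i$ and $x_i+x_k$, $i<k$, give a bounded gap on every instance with $m$ resources that satisfies Assumption 1. No smaller family of scalar aggregates does so.*

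*Proof.* (i) For feasible $P$, the matrix $H^{1/2}PH^{1/2}$ has rank at most $d$ and eigenvalues in $[0,1]$. Ky Fan's maximum principle gives the upper bound. Conversely, let $q_1,\dots,q_d$ be leading orthonormal eigenvectors and put $w_k=H^{-1/2}q_k$. For $\epsilon\in(0,1)$, the matrix $(1-\epsilon)\sum_kw_kw_k^\top$ lies strictly below $H^{-1}$. It stays feasible when the $w_k$ are perturbed to rational vectors, which can then be scaled to integers.

(ii) The matrix $H^{-1}$ has rank $m$. If it is rational, its $LDL^\top$ factorization expresses it using $m$ rational directions.

(iii) The squares of these aggregates span all quadratic forms. For necessity, take linear independent demand with one product for each resource and one for each pair. Fix $\omega>0$ and small rational $\lambda_j^*>0$. Let the $\beta_j$ vary over small positive values, with $\alpha_j=2\lambda_j^*+\beta_j\omega^\top A^j$. Assumption 1 holds, and by (1) the matrices $H^{-1}$ fill an open set. Hence $\mathcal M$ must have dimension $m(m+1)/2$. Each scalar aggregate contributes at most one dimension. ∎

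### 6.3 Hub-and-Spoke Networks

Consider a single hub with $m/2$ inbound and $m/2$ outbound flights. There is a local product for each flight and a connecting product for each inbound–outbound pair. Demand is linear and independent, and $\lambda^*>0$.

Changing the signs of the outbound coordinates turns $H$ into an irreducible positive definite matrix with nonpositive off-diagonal entries. Such a matrix has a positive inverse, so $H^{-1}$ has no zero entry. Two inbound flights never share an itinerary. For $m\ge4$, arbitrary functions of the resources in each itinerary therefore leave a gap of order $\log T$.

The coefficients are explicit in a symmetric case. Suppose that all local products are alike, all connecting products are alike, and every product has the same markup $\bar\mu=\lambda_j^*/\beta_j$ over its bid price. Write $b=\bar b\mathbf 1$. Let $f\in(0,1)$ be the share of connecting passengers on a flight. Let $w$ have entries $1$ for inbound and $-1$ for outbound flights. Then

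$$H=\frac{\bar b}{2\bar\mu}\Big[I+\frac fm(\mathbf 1\mathbf 1^\top-ww^\top)\Big],\qquad \Sigma=2\bar\mu H-\bar b^2\mathbf 1\mathbf 1^\top .$$

By symmetry, the separable SDP has an optimal solution proportional to $I$. This gives

$$\kappa^*=\bar\mu m\Big(1-\frac{\bar b}{1+f}\Big),\qquad\kappa^{\rm sep}=\bar\mu m\,\frac{1-\bar b}{1+f}.$$

Decomposition attains only $\bar\mu(1-\bar b)$. The separable ALP exceeds the optimal revenue by

$$\frac{\bar\mu\,m\,f}{1+f}\log T+O(1).$$

Here $H^{-1}$ is a linear combination of $I$, $\mathbf 1\mathbf 1^\top$ and $ww^\top$. Adding two scalar aggregates to the separable approximation therefore makes the gap bounded: total remaining seats, and inbound minus outbound seats.

With unequal markups, the separable ALP can close an arbitrarily small share of the gap. Let the local slopes $\beta_j$ tend to zero while $\lambda^*$ and $\omega$ stay fixed. Then $H$ tends to a singular matrix and $\kappa^*\to\infty$, whereas (10) keeps $\kappa^{\rm sep}$ bounded.

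### 6.4 Polynomial Approximations

The next result shows that the flattening in Lemma 1 cannot be omitted.

**Proposition 3.** *Under Assumption 1, fix $d\ge1$ and let each $\hat v_t$ be a polynomial of degree at most $d$. The resulting ALP has value $z^d-O(1)$.*

*Proof.* The affine function $\omega^\top x+th(\omega)$ is feasible, so the value is at most $z^d$. Take a feasible solution with $U_T(c)\le0$. Lemma 3, with $x'=c$, gives

$$0\le\hat v_t(x)\le\hat v_{T_1}(x)\le CT$$

for all $t\le T_1$ and all lattice points with $|x-T_1b|\le\rho T/2$.

Interpolate on a grid of $(d+1)^m$ such points, with spacing proportional to $T$. This shows that the polynomial $y\mapsto\hat v_t(Ty)/T$ has bounded coefficients. On any ball of radius $O(T)$ about the origin, $U_t$ is therefore $O(T)$, its gradient is $O(1)$, and its Hessian is $O(1/T)$.

Use $\lambda^*$ in (6), and average over a random rounding of $tb$ with mean $tb$. For $t_*<t\le T_1$, we obtain

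$$U_t(tb)\ge U_{t-1}((t-1)b)-C/T.$$

Thus $U_{T_1}(T_1b)\ge-C$. Since $\tilde x$ has covariance $O(T)$, inequality (9) gives $U_T(c)\ge U_{T_1}(T_1b)-C$. ∎

## 7. A Computable Bound for Linear Demand

The constant in Proposition 1 is not explicit. In this section, we obtain an explicit bound for linear demand with cross-price effects. Let $R(\lambda)=\bar r^\top\lambda-\lambda^\top Q\lambda$, where $Q$ is symmetric and positive definite. Suppose that $\lambda^*$ is interior to $\mathcal D$. Then $H=\frac12AQ^{-1}A^\top$ and $\ell(\lambda)=\|\lambda-\lambda^*\|_Q^2$.

Let $D$ be the largest possible value of $\|\xi-b\|_{H^{-1}}$, and define

$$\varrho=\min_i\frac{\omega_i}{\sqrt{(H^{-1})_{ii}}},\qquad g_j=\tfrac12\big(\|A^j-b\|_{H^{-1}}^2-\|b\|_{H^{-1}}^2\big),\qquad G=\big(\tfrac12g^\top Q^{-1}g\big)^{1/2}.$$

Define a sequence by

$$a_0=\max\Big\{2,\ \frac{2D}\varrho,\ \frac{8\kappa^*}{\varrho^2},\ \frac{(\varrho+G)^2}{\kappa^*}\Big\},\qquad\epsilon_t=\sqrt{a_0/a_{t-1}},\qquad a_t=a_{t-1}+1+\epsilon_t .$$

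**Theorem 2.** *Under Assumption 1, with linear demand and interior $\lambda^*$, let*

$$\bar z=z^d-\kappa^*\sum_{t=1}^T\frac{1-\epsilon_t}{a_{t-1}}.$$

*For every $T$, $v_T(c)\le\bar z\le z^d-\kappa^*(\log(T/a_0)-7)^+$. Consequently, $\bar z-v_T(c)=O(1)$.*

*Proof.* Let $\Phi_t(e)=\max\{p^\top e-\frac12a_t\|p\|_H^2:\|p\|_H\le\varrho\}$ and

$$\bar v_t(x)=\omega^\top x+th(\omega)-\Phi_t(x-tb)-\kappa^*\sum_{s=1}^t\frac{1-\epsilon_s}{a_{s-1}}.$$

Every admissible $p$ satisfies $p\le\omega$, so $\bar v_0\ge0$. Also, $\bar v_T(c)=\bar z$. Write $a=a_{t-1}$, $\epsilon=\epsilon_t$ and $\delta=\lambda-\lambda^*$. By induction on $t$, the first inequality follows once we show

$$\Delta:=\|\delta\|_Q^2+\mathbb E_\lambda\Phi_{t-1}(e+b-\xi)-\Phi_t(e)\ \ge\ \kappa^*(1-\epsilon)/a .$$

Let $p$ attain $\Phi_t(e)$. If $\|p\|_H>\varrho/2$, use the same $p$ in $\Phi_{t-1}$. Then

$$\Delta\ge\|\delta\|_Q^2-p^\top A\delta+\tfrac{1+\epsilon}2\|p\|_H^2\ge\tfrac\epsilon2\|p\|_H^2\ge\epsilon\kappa^*/a_0\ge\kappa^*/a .$$

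Otherwise $e=a_tHp$, and $p+H^{-1}(b-\xi)/a$ is admissible in $\Phi_{t-1}$. Since $\frac12\mathbb E_\lambda\|\xi-b\|_{H^{-1}}^2=\kappa^*+g^\top\delta$,

$$\Delta\ge\|\delta\|_Q^2-\frac{a_t}a\,p^\top A\delta+\frac{\kappa^*+g^\top\delta}a+\frac{1+\epsilon}2\|p\|_H^2 .$$

Minimizing over $\delta$ and using $a_t\le a+2$ gives

$$\Delta\ge\frac{\kappa^*}a+\frac{1+\epsilon}2\|p\|_H^2-\frac12\Big(\|p\|_H+\frac{\varrho+G}a\Big)^2\ge\frac{\kappa^*}a-\frac{(\varrho+G)^2}{\epsilon a^2}\ge\frac{\kappa^*(1-\epsilon)}a .$$

For the second inequality, each summand in $\bar z$ is nonnegative, and $1-\epsilon_t\ge(1-2\epsilon_t)(a_t-a_{t-1})$. We have $\sum_t(a_t-a_{t-1})/a_{t-1}\ge\log(T/a_0)$. Since $a_t\le2a_{t-1}$, we also have

$$\sum_t\epsilon_t\frac{a_t-a_{t-1}}{a_{t-1}}\le(2+\sqrt2)\sqrt{a_0}\sum_t\big(a_{t-1}^{-1/2}-a_t^{-1/2}\big)<\frac72 .$$

The last claim follows from Corollary 1. ∎

Once the deterministic program is solved, computing $\bar z$ requires inverting $Q$ and $H$, a few matrix products, and $O(T)$ scalar operations.

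## 8. Conclusion

For stationary, nondegenerate network pricing, one SDP determines the value of every ALP built from a fixed family of integer aggregates, up to a constant. It measures the gains from decomposition, separable functions and subnetwork functions on a common scale. It also gives a rule for choosing basis functions: the aggregates should span the curvature $H^{-1}$, and the functions should flatten away from the deterministic path.

The results have limits. The network is fixed, and the $O(1)$ terms may matter at moderate capacities; we have not tested the formula numerically. We do not treat time-varying demand, resources with zero bid price, or products exactly at the margin of being sold. We also do not give compact reformulations of the nonseparable ALPs. Finally, our theorems concern upper bounds. The revenue of the policies obtained from optimal ALP solutions is a separate question, which we leave open.

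## Appendix A. Proof of Lemma 1

Choose $\delta>0$ with $\delta|N||H|\le1/2$, and put $D_k=\delta I-M_k$. For $s\in[0,1]$, let

$$P_s=(1-s)P+s\delta N=\sum_kW_k^\top(M_k+sD_k)W_k .$$

The map $P\mapsto P-PHP$ is concave in the semidefinite order. Its value at $P$ is positive semidefinite, and its value at $\delta N$ is at least $\delta N/2$. Hence

$$P_s-P_sHP_s\succeq s\delta N/2 . \tag{11}$$

Fix a smooth, concave, nondecreasing function $\Theta$ on $[0,\infty)$ with $\Theta(z)=z$ for $z\le1/2$ and $\Theta(z)=1$ for $z\ge2$. For small $\varepsilon>0$, define

$$\chi(r)=\Theta\big(2(r/\varepsilon^2)^\varepsilon\big),\qquad\Psi(r)=\int_0^r2\varepsilon\,\Theta\big(z/(2\varepsilon)\big)\,dz,$$

$$\phi_k(y)=\delta\Psi(|y|)-\tfrac12\big(1-\chi(|y|)\big)\,y^\top D_ky .$$

For $|y|\le\varepsilon$, we have $\phi_k(y)=\frac12y^\top(M_k+\chi(|y|)D_k)y$, and $\chi(r)$ is a multiple of $r^\varepsilon$ near zero. For $|y|\ge\varepsilon^2$, we have $\phi_k(y)=\delta\Psi(|y|)$, whose Hessian is bounded and positive semidefinite. This proves (i) for any fixed $\varepsilon$.

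Until $\varepsilon$ is chosen, the constants below do not depend on it. Concavity of $\Theta$ gives

$$r\chi'(r)\le\varepsilon\chi(r),\qquad\chi(r)\ge\min\{(r/\varepsilon^2)^\varepsilon,1\}. \tag{12}$$

It follows that $|\nabla\phi(u)|\le C\min\{\|u\|_N,\varepsilon\}$. This proves (ii) for small $\varepsilon$. Since $h$ is $C^3$ near $\omega$, it also gives

$$\Gamma=u^\top\nabla\phi-\phi-\tfrac12\|\nabla\phi\|_H^2+O(|\nabla\phi|^3). \tag{13}$$

To prove (iii), put $y_k=W_ku$ and $r=\|u\|_N$. Note that $u^\top\nabla\phi=\sum_ky_k^\top\nabla\phi_k(y_k)$.

*Case 1: $0<r\le\varepsilon$.* Let $s=\chi(r)$. For $0<z\le r$, (12) implies

$$z\,(s-\chi(z))\le\varepsilon sz\log(r/z)\le\varepsilon sr.$$

Consequently,

$$\phi_k(y_k)=\tfrac12y_k^\top(M_k+sD_k)y_k+O(\varepsilon sr^2),\qquad\nabla\phi_k(y_k)=(M_k+sD_k)y_k+O(\varepsilon sr).$$

By (12), $s\ge r/\varepsilon$, so $r^3\le\varepsilon sr^2$. Equations (11) and (13) now give

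$$\Gamma(u)\ge\tfrac12u^\top(P_s-P_sHP_s)u-C\varepsilon sr^2\ge(\delta/4-C\varepsilon)\,sr^2 .$$

*Case 2: $r>\varepsilon$.* Let $\phi^0(u)=\delta\sum_k\Psi(|y_k|)$ and $p^2=\sum_k\Psi'(|y_k|)^2$. Then $\varepsilon^2\le p^2\le4K\varepsilon^2$. Since $\Psi'(z)\le z$ and $\Psi''\ge0$, integration gives $z\Psi'(z)-\Psi(z)\ge\Psi'(z)^2/2$. Therefore

$$u^\top\nabla\phi^0-\phi^0\ge\delta p^2/2,\qquad\tfrac12\|\nabla\phi^0\|_H^2\le\tfrac12\delta^2|H||N|p^2\le\delta p^2/4 .$$

The $k$th term of $\phi-\phi^0$ vanishes unless $|y_k|\le\varepsilon^2$. These terms change $\phi$ and $u^\top\nabla\phi$ by $O(\varepsilon^4)$, and they change $\nabla\phi$ by $O(\varepsilon^2)$. By (13),

$$\Gamma(u)\ge(\delta/4-C\varepsilon)\varepsilon^2.$$

Choose $\varepsilon$ so that $C\varepsilon\le\delta/8$ in both cases. In Case 1, (12) gives $s\ge r^\varepsilon$. Since $\Gamma=0$ when $r=0$, part (iii) follows. ∎

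## Appendix B. Proof of Lemma 3

Put $z=x'-x$. We construct an $s$-period policy with three properties:

- It never consumes more than $z$.
- It consumes exactly $z$ with probability $p\ge1-s^{-2}$.
- Its expected total loss is at most $C(\log s+|z-sb|^2/s)$.

Iterating (6) along this policy proves the lemma. Indeed, if the target is missed, the final state is at most $x'$, so $U_t\ge-Cs$ there.

Let $\bar A$ and $\bar\lambda$ be the restrictions of $A$ and $\lambda^*$ to products with $\lambda^*_j>0$. By Assumption 1(iii), there is an integer matrix $G$ with $\bar AG=I$. For an integer vector $y$ with $|y-\tau b|\le3\rho\tau$, the integer vector

$$k=\lfloor\tau\bar\lambda\rfloor+G\big(y-\bar A\lfloor\tau\bar\lambda\rfloor\big) \tag{14}$$

satisfies $\bar Ak=y$. For small $\rho$ and large $\tau$, it also satisfies $0\le k_j\le C\tau$. Fix such a $\rho<\min_ib_i/4$, small enough that (2) applies when $|u|\le3\rho$.

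Set $\tau_0=\lceil C_1\log s\rceil$ and $s'=s-C_2\tau_0$, for large integer constants $C_1$ and $C_2$. Take $s_*$ large.

*First stage.* Count $\tau$ down from $s'$ to $\tau_0$. Let $z_\tau$ be the unsold part of the target, and put $u_\tau=z_\tau/\tau-b$. Initially, $|u_{s'}|\le2\rho$. If $|u_\tau|>3\rho$, stop selling permanently. Otherwise, while $\tau>\tau_0$, use $\lambda[u_\tau]$. Every coordinate of $z_\tau$ is then at least one, so the action is admissible and cannot overshoot the target.

The recursion is

$$u_{\tau-1}=u_\tau+\frac{b+u_\tau-\xi}{\tau-1}.$$

By (2), the stopped process is a martingale with increments $O(1/\tau)$. The maximal Azuma inequality bounds the probability of stopping by $2m\exp(-\tau_0/C)$, which is at most $s^{-2}/2$ for large $C_1$. The stopped process also satisfies $\mathbb E|u_\tau|^2\le|u_{s'}|^2+C/\tau$. The expected loss before stopping is therefore

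$$O(s|u_{s'}|^2+\log s)=O(|z-sb|^2/s+\log s).$$

*Second stage.* If selling has not stopped, write $z_{\tau_0}=\bar Ak$ using (14). Sell these $O(\tau_0)$ units one at a time, offering only the required product, and then close all products. Each attempt succeeds with probability bounded away from zero, and at least $C_2\tau_0$ periods remain. For large $C_2$, a Chernoff bound makes the failure probability at most $s^{-2}/2$.

The loss per period is bounded. The second stage thus adds $O(\log s)$, and early stopping adds $O(s\cdot s^{-2})$ in expectation. ∎

## Appendix C. Proof of Lemma 4

Let $\epsilon=t^{-1/6}+t/T$. Then $\eta_t=O(\epsilon)$. Since $\Sigma\succ0$, definition (7) gives, for some constant $C_0$,

$$S_t\preceq CtI,\qquad S_t/t\succeq G:=(1-\eta_t)X+\epsilon I/C_0,\qquad S_t'=X+Y+O(\epsilon),\qquad S_t''=O(1/t).$$

Thus $B_t=G+E$ for a symmetric matrix $E=O(\epsilon)$. It follows that

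$$tB_tS_t^{-1}B_t\preceq G+2E+EG^{-1}E=X+O(\epsilon). \tag{15}$$

Write $\gamma=\gamma_t(e)$, $u=B_tS_t^{-1}e$, $r=|S_t^{-1/2}e|$ and $\varsigma=t^{-5/12}$. Since $S_t\succeq t^{5/6}I/C_0$, for $k\le4$ we have

$$|\nabla^k\gamma|\le C\varsigma^k(1+r)^k\gamma,\qquad|u|\le C\varsigma r,\qquad|\nabla u|\le C\varsigma^2,\qquad|e|^2/t\le Cr^2 . \tag{16}$$

Call a function *negligible* if it is bounded in absolute value by $C\varsigma^3(\det S_t)^{-1/2}\exp(-r^2/4)$. A bounded shift of $(t,e)$ changes $r$ by $o(1+r)$ as $t\to\infty$, and changes $\det S_t$ by a bounded factor. Hence $\varsigma^3(1+r)^4\gamma$ is negligible even when evaluated at a shifted point.

Comparison with an integral shows that the lattice sum of a negligible function, weighted by $1+r^2$, is $O(t^{-5/4})$. The truncation at $|e|=t^{2/3}$ changes each sum below by $O(\exp(-t^{1/3}/C))$, which we absorb into the error terms.

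*Part (i).* By (16), the lattice sums of $\gamma$ and $r^2\gamma$ differ from their integrals by $O(\varsigma)$. These integrals are $1$ and $m$.

*Part (ii).* Both $|u|^3\gamma$ and the gradient of $\gamma\,u^\top H^{-1}u$ are negligible. By (2), the sum in (ii) equals

$$\tfrac12\operatorname{tr}(H^{-1}B_tS_t^{-1}B_t)+O(t^{-5/4}).$$

Now apply (15) and $\frac12\operatorname{tr}(H^{-1}X)=\kappa$.

*Part (iii).* Put $w_y(u)=\Pr_{\lambda[u]}(\xi=y)+\nu(y)$. These functions are $C^2$, and only finitely many are nonzero. By (2) and Lemma 2,

$$\sum_yw_y(u)=1,\qquad\sum_yw_y(u)(y-b)=u,\qquad\sum_yw_y(0)(y-b)(y-b)^\top=X-Y .$$

Let $e=x-(t-1)b$. Away from the truncation boundary, $\tilde\mu_{t-1}(x)$ is the sum over $y$ of the function $w_y(u)\gamma$ evaluated at $e+y-b$.

Split this function into $w_y(0)\gamma$ and $(w_y(u)-w_y(0))\gamma$. Expand the first part through order two about $e$, and the second part through order one. The remainders are bounded by a constant times

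$$|\nabla^3\gamma|+|u||\nabla^2\gamma|+|\nabla u||\nabla\gamma|+|\nabla u|^2\gamma$$

at shifted points. They are negligible by (16). Up to a negligible function, therefore,

$$\tilde\mu_{t-1}(x)=\gamma+\operatorname{div}(u\gamma)+\tfrac12\operatorname{tr}\big((X-Y)\nabla^2\gamma\big).$$

We have $u\gamma=-B_t\nabla\gamma$ and $\partial_t\gamma=\frac12\operatorname{tr}(S_t'\nabla^2\gamma)$. By the definition of $B_t$, the right side equals $\gamma-\partial_t\gamma$. Finally,

$$|\partial_t^2\gamma|\le C\big(|\nabla^2\gamma|/t+|\nabla^4\gamma|\big)$$

is negligible. Hence $\gamma-\partial_t\gamma$ differs from $\gamma_{t-1}(e)$ by a negligible function. Summing over $x$ proves (iii). ∎
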